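# Learning Long-Term Memory Under a Gradient Bias Budget: A Sharp Threshold for Truncated Backpropagation Through Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Truncated backpropagation through time (TBPTT) is accurate when gradients vanish, and vanishing gradients are thought to prevent a recurrent neural network (RNN) from acquiring long-term memory. We determine when the two actually conflict. Suppose that, along a training path of bounded length, truncating after $K_j$ lags keeps the standard bound on the gradient bias at $O(2^{-j})$. We prove that smooth RNNs can learn arbitrarily long dependencies under this budget if and only if $\sum_j 1/K_j<\infty$. Thus $K_j= j\log^2 j$ permits unbounded memory, and $K_j=j\log j$ does not. The criterion is exact when the budget is imposed on every sequence. It also holds for a budget in expectation, except possibly when the series diverges no faster than $\log^*$. Geometric decay, the assumption behind adaptive TBPTT, lies just on the restrictive side. For decay rate $\beta$, the longest dependency that can be learned is $\exp\exp\Theta(1/(1-\beta))$.

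## 1 Introduction

RNNs are usually trained on long sequences with TBPTT, which discards the part of the gradient that reaches back more than $K$ steps (Williams and Peng, 1990). We want the discarded part to be small, and we want the network to learn long dependencies. A common view is that both are possible only if $K$ is about as long as the dependency.

Aicher, Foti and Fox (2019) proposed to fix a tolerance for the bias and let it determine $K$. They assume that backpropagated gradients decay geometrically *in expectation*. This is meant to avoid the short memory of contractive networks (Miller and Hardt, 2019), and they suggest constraining training so that it always holds. A finished network can have both vanishing gradients and unlimited memory, as a saturated latch shows. But the bias must also be controlled on the way there, and the obvious route to a latch crosses a bifurcation at which gradients do not decay. How small can the bias be kept over an entire training path that creates long-term memory?

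We answer this question for generic smooth RNNs, with no distributional assumption on the inputs. We describe a *bias budget* by the truncation lengths $K_j$ at which the bias bound must be $O(2^{-j})$, and show the following.

1. If $\sum_j 1/K_j<\infty$, then for every sequence length $T$ a path of length 4 leads from the zero network to a perfect latch and meets the budget at every point. The network has $O(\log^2T)$ units, and no constant depends on $T$. For example, the bias can be kept at $O(e^{-K/\log^2K})$ throughout.
2. If the series diverges, memory stays bounded, whatever the width or the optimizer. For a budget in expectation, we need the divergence to be faster than $\log^*$.
3. Under geometric decay, the longest attainable dependency is finite but doubly exponential in the half-life of the gradient. We prove both the upper and the lower bound.

Section 2 reviews TBPTT and earlier work. Section 3 states the theorems, Section 4 builds the network, and Section 5 discusses limitations. All proofs are in the Supplement.

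## 2 Background

We consider a generic RNN
$$h_t=H(h_{t-1},x_t;\theta),\qquad t=1,\dots,T,$$
with a fixed initial state $h_0$. The inputs $x_{1:T}$ may be deterministic or have any joint law. Norms are Euclidean for vectors and spectral for matrices. Write
$$J_t=\frac{\partial h_t}{\partial h_{t-1}},\qquad \Phi_{t,t'}=J_tJ_{t-1}\cdots J_{t'+1},$$
with $\Phi_{t,t}$ the identity and $\Phi_{t,t'}=0$ for $t'<1$.

### 2.1 The Bias of TBPTT

Let $s$ be uniform on $\{1,\dots,T\}$ and independent of the inputs. Define
$$\phi_k=\|\Phi_{s,s-k}\|,\qquad \mathcal E(K,\theta)=\sum_{k\ge K}\mathbb E[\phi_k].$$
If $\|\partial\mathcal L_s/\partial h_s\|\le G$ and $\|\partial_\theta H\|\le M$, then truncating at $K$ biases the gradient of the loss $\mathcal L_s$ by at most $GM\,\mathcal E(K,\theta)$.

Aicher et al. use the same tail sum with $\phi^{\mathcal L}_k=\|\partial\mathcal L_s/\partial h_{s-k}\|$. We use the state Jacobian so that the bound covers every loss. A single loss could be blind to the units in which memory is being formed.

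The two quantities are equivalent when the loss sees every direction. Suppose that, given $s$ and the inputs, the labels are noisy enough that $\mathbb E|\langle\partial\mathcal L_s/\partial h_s,y\rangle|\ge c\|y\|$ for all $y$. Taking $y$ to be the top left singular vector of $\Phi_{s,s-k}$ gives $c\,\mathbb E\phi_k\le\mathbb E\phi_k^{\mathcal L}\le G\,\mathbb E\phi_k$.

Their set $\Theta_{\beta,\tau}$ consists of the parameters with $\mathbb E\phi^{\mathcal L}_{k+1}\le\beta\,\mathbb E\phi^{\mathcal L}_k$ for all $k\ge\tau$. For such a loss and bounded Jacobians, membership implies
$$\mathbb E[\phi_k]\le C\beta^k\quad\text{for all }k, \tag{1}$$
with $C$ independent of $T$. We call Eq. (1) *geometric decay*.

### 2.2 Vanishing Gradients and Memory

Bengio et al. (1994) showed that storing a bit robustly makes gradients vanish. Miller and Hardt (2019) proved that contractive RNNs have feed-forward approximations. Wang et al. (2024) proved that targets which RNNs approximate stably have exponentially decaying memory. These results do not address a path that leaves the contractive regime. Schiller and Müller (2026) refine the analysis of the TBPTT gradient error, again assuming exponential decay of the Jacobians.

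Doya (1992) and Pascanu et al. (2013) linked training difficulties to bifurcations, and Eisenmann et al. (2023) proved such a link for specific bifurcations of piecewise-linear RNNs. Ceni et al. (2020) count the uniformly attracting responses of a driven RNN. Uniformly hyperbolic trajectories are known to persist under small changes of the parameters (Pötzsche, 2011). A bias budget gives no such uniformity, since it constrains only an average of the linearized dynamics. We know of no earlier work that identifies the decay rate at which memory becomes attainable.

## 3 Theory

### 3.1 Bias Budgets Along a Training Path

**Assumption (A-1).** The states lie in a convex set that each $H(\cdot,x;\theta)$ maps into itself, and $H$ is continuously differentiable in $(h,\theta)$. There are $\Lambda\ge2$ and $M,L\ge1$ such that $\|\partial_hH\|\le\Lambda$, $\|\partial_\theta H\|\le M$, and
$$\|\partial_hH(h,x;\theta)-\partial_hH(h',x;\theta')\|\le L(\|h-h'\|+\|\theta-\theta'\|).$$

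This covers tanh RNNs, GRUs and LSTMs with bounded weights and inputs.

A *training path* is an $\ell$-Lipschitz curve $\theta(v)$, $v\in[0,1]$, with $\ell\ge1$. An example is the polygon through the iterates of an optimizer. We write $h_t(v)$ and $\Phi_{t,t'}(v)$ for the network run with the fixed parameters $\theta(v)$. A *schedule* is a nondecreasing sequence of positive integers $K_1,K_2,\dots$, and we set $K_0=0$.

**Assumption (A-2).** There is $C\ge1$ such that
$$\int_0^1\mathcal E(K_j,\theta(v))\,dv\le C\,2^{-j}\quad\text{for all }j\ge0.$$

We say that (A-2) holds *surely* if it holds without the expectation, for every input sequence that can occur and every $s$.

A path *learns a dependency of length $T$* if there are two random input sequences of length $T$ such that, at every time after $T/4$:

- their inputs coincide;
- their states coincide under $\theta(0)$;
- their states are at least $1/4$ apart under $\theta(1)$.

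Budgets are imposed on both sequences. Two scalar examples show what is at stake. In both, $h_0=0$, $x_1=\pm2$, and all later inputs are zero.

**A tanh latch.** Let $h_t=\tanh(\theta h_{t-1}+x_t)$ with $\theta\in[0,2]$. This path creates a latch. For $\theta<1$, however, $\mathbb E\phi_k\to\theta^k$ as $T\to\infty$. Since $\int_0^1\theta^kd\theta=1/(k+1)$ is not summable, the path meets no budget uniformly in $T$.

**A hard latch.** Let $h_t$ be $2h_{t-1}+x_t$ clipped to $[-\theta,\theta]$, with $\theta\in[0,1]$. Then $h_t=\pm\theta$ and every $J_t$ is zero. Memory grows from zero amplitude at no cost, but (A-1) fails.

### 3.2 Learning Memory Within a Budget

Our first theorem shows that a smooth network can imitate the hard latch.

**Theorem 1 (Memory Within a Budget).** *There are absolute constants $\Lambda,M,L,C$ with the following property. Let $T\ge4$, and let the schedule satisfy*
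$$\sum_{j\ge1:\;K_j\le7\log_2T}\frac1{K_j}\le2^{-11}. \tag{2}$$
*Then there are an RNN with $O(\log^2T)$ units satisfying (A-1), a training path with $\ell=4$, and bounded random inputs $x_{1:T}$ that show a bit $b\in\{0,1\}$ only during the first $O(\log^2T)$ steps, such that:*

1. *Under $\theta(0)$ the state is identically zero.*
2. *Under $\theta(1)$ one unit equals $b/4$ at every time $s\ge3$, however long the sequence is continued. For $s\le T$, its distance from $b/4$ never increases along the path.*
3. *For both values of $b$, every $\theta$ on the path and every $j\ge0$, we have $\mathcal E(K_j,\theta)\le C2^{-j}$. Moreover, (A-2) holds surely.*

### 3.3 Budgets That Forbid Memory

Let $\log^*n$ be the number of logarithms needed to bring $n$ below 1. We consider two cases.

- **(a)** (A-2) holds surely, and $\sum_{j\ge1}1/K_j=\infty$.
- **(b)** (A-2) holds, and $\sum_{j=1}^n1/K_j$ is not $O(\log^*n)$.

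Case (b) includes $K_j\asymp j$, $j\log j$, $j\log j\log\log j$, and every further member of this family.

**Theorem 2 (No New Memory).** *In either case, for every $\epsilon\in(0,1)$ there are $W<\infty$ and $\rho>0$ with the following property. Let $x,x'$ be two random input sequences, coupled in any way, that both meet the budget. Let $h,h'$ be their states. With probability at least $1-\epsilon$ over $(x,x',s)$: if $s>W$ and*
$$x_t=x_t',\qquad\|h_t(0)-h_t'(0)\|\le\rho\qquad\text{for }s-W\le t\le s,$$
*then $\|h_s(1)-h_s'(1)\|\le\epsilon$.*

*The numbers $W,\rho$ depend only on $\epsilon$, the schedule and $\Lambda,M,L,\ell,C$.*

In words, whatever the initial network has forgotten, the trained network forgets at most $W$ steps later. The window does not depend on the width or on $T$.

### 3.4 The Threshold

For given constants $\Lambda,M,L,\ell,C$, let $T^*$ be the supremum of the dependency lengths that can be learned under (A-1) and a given budget.

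**Theorem 3 (Threshold).**

1. *If $\sum_{j\ge1}1/K_j<\infty$, then $T^*=\infty$ for all large enough constants, even if (A-2) must hold surely.*
2. *In cases (a) and (b), $T^*<\infty$ for all constants.*
3. *Let the budget be Eq. (1) at every point of the path, with half-life $\Gamma=1/\log_2(1/\beta)$. For all large enough fixed constants,*
$$\log\log T^*=\Theta(\Gamma)\quad\text{as }\beta\to1.$$

If $\kappa(\delta)$ is the truncation length allowed for absolute bias $\delta$, the criterion in part 1 reads
$$\int_0^{1/2}\frac{d\delta}{\delta\,\kappa(\delta)}<\infty,$$
which has the form of Osgood's integral test for differential equations. Geometric decay gives $\kappa(\delta)\asymp\log(1/\delta)$ and fails the test. An extra factor $(\log\log(1/\delta))^2$ is enough to pass it.

**What does this mean for adaptive TBPTT?** Take a loss as in Section 2.1, and require the training path to stay in $\Theta_{\beta,\tau}$ for every sequence length. Then no path of finite length turns a forgetful network into a latch, even when both endpoints lie in $\Theta_{\beta,\tau}$. On the other hand, the bias bound does not force the truncation length to be comparable to the dependency length. A half-life of order $\log\log T$ is necessary and sufficient. With slightly slower than geometric decay, the truncation length need not depend on $T$ at all.

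## 4 A Self-Gating Network

We now build the network of Theorem 1. As in the hard latch, the bit is stored at an amplitude that grows with the parameter. A smooth unit can saturate at a signal of size $\eta$ only by shrinking it to about $\eta^2$. The signal must then be amplified again, and an amplifier is a large Jacobian product. It fits the budget only if it is switched on for a very narrow range of parameters.

Detecting such a range requires amplifying the parameter itself. We therefore use a hierarchy of amplifiers, each gated by shorter ones. Multiplicative gates (Hochreiter and Schmidhuber, 1997) and saturated storage (Omlin and Giles, 1996) are standard devices; the hierarchy is what keeps the bias small.

### 4.1 Scales and Gains

Let $I=\lceil2\log_2T\rceil$. Summing over the indices $j$ in Eq. (2), define
$$w(k)=\sum_j\min\{1,(2k/K_j-1)_+\},$$
so that $w$ is nondecreasing and $w(K_j)\ge j$ for these indices. For $i\ge1$, set
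$$d_i=4^{-i},\qquad \eta_i=\min\{1,(2^{11}/i)^8\}\,2^{-w(5i)},\qquad z_i=i^2\eta_i/d_i.$$

For each $i\le I$, the network has a *line* of registers $y_{i,0},\dots,y_{i,i}\in\mathbb R^3$. The line responds to a parameter range of size $d_i$, has gain $z_i$, and has output amplitude $\eta_i$.

Each position $1\le r<i$ of line $i$ is gated. Its *rank* is the largest $\nu\ge0$ such that $2^\nu$ divides $r$ and $r+2^\nu\le i$. Its *controller* is the line
$$e(i,r)=\min\{i-1,\;16\cdot2^\nu\}.$$
The nominal multipliers are $g_{i,r}=\lambda_i\,\eta_{e(i,r)}^2$ for $r<i$ and $g_{i,i}=\lambda_i$. Here $\lambda_i>0$ is chosen so that $\prod_{r=1}^ig_{i,r}=z_i$.

Gates of rank $\nu$ occur about every $2^\nu$ steps, and each costs up to $2\log_2(1/\eta_{16\cdot2^\nu})$ bits of gain. Amplification is possible if the total cost per step is bounded. This is where $\sum_j1/K_j$ enters.

### 4.2 The Recurrence

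Fix a smooth nondecreasing $\psi$ that equals 0 on $(-\infty,0]$ and 1 on $[1,\infty)$. Let $\xi$ be uniform on $[0,1]$. Put $t_i=1+i(i+1)/2$ and $t_*=t_I+I+1$. The input is $x_t=(\xi,\,t/T,\,b_t)$, where $b_t=b$ for $t\le t_*$ and $b_t=0$ afterwards.

The parameters are $(\theta_1,\theta_2)\in[0,1]\times[-1,2]$, and we write $u=\theta_2-\xi$. The normalized output and the gate of line $i$ are
$$(p_i,q_i,m_i)=y_{i,i}/\eta_i,\qquad\chi_i=\psi(2q_i-p_i)\,\psi(2q_i+p_i),$$
with $m_0=m_{I+1}=0$. The registers start at zero. With all state variables on the right evaluated at time $t-1$, they evolve by
$$
\begin{aligned}
y_{i,0}(t)&=i^{-2}\,\big(u,\;d_i,\;d_i\,\mu_i(t)\big),\\
y_{i,r}(t)&=g_{i,r}\,\chi_{e(i,r)}\,y_{i,r-1}\qquad(1\le r<i),\\
y_{i,i}(t)&=g_{i,i}\,y_{i,i-1},\\
\mu_i(t)&=a_i(t)\,\psi(b_t+m_{i-1}+m_i+m_{i+1}),
\end{aligned}\tag{3}
$$
where
$$a_i(t)=\begin{cases}\psi(8p_1-1),&i=1,\\ \psi(8p_i-1)\,\chi_i,&1<i<I,\\ \psi(Tp_I+T-t)\,\chi_I,&i=I.\end{cases}$$

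Line $i$ carries the bit when $u$ is of order $d_i$. Wherever it carries only a partial copy, a neighboring line carries a full one, so the last factor in Eq. (3) is saturated. The final line has no deeper neighbor. It instead gives up a fraction of order $1/T$ of its range at each step.

### 4.3 The Training Path

Let $\tilde H$ be the map in Eq. (3). We set
$$H(h,x;\theta)=\theta_1\,\tilde H(\Pi(h),x;\theta_2),\qquad\Pi(h)=\big(1-\psi(\|h\|^2/\rho_0^2-1)\big)h.$$
The absolute constant $\rho_0$ is large enough that the cutoff $\Pi$ is the identity near every trajectory. The path runs at constant speed from $(0,-1)$ to $(1,-1)$, and then to $(1,2)$.

## 5 Discussion

Controlled truncation bias and long-term memory are compatible over a whole training path, and the series $\sum_j1/K_j$ decides when. The geometric decay used by adaptive TBPTT misses this threshold narrowly.

Several limits should be kept in mind. Theorem 1 uses a purpose-built network with a clock input. It shows that a good path exists, not that SGD on a standard architecture finds one. The threshold may differ at fixed width. Theorem 2 concerns the norm bound on the bias, which ignores cancellation, and it constrains the segments between iterates as well as the iterates. Finally, for budgets in expectation we have not decided the schedules whose series diverges at rate $O(\log^*n)$.

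---

# Supplementary Material

## B Proofs for Section 3

Both main proofs track a growth rate that changes slightly at each of many scales. This style of argument is familiar from Benedicks and Carleson (1985). The calm indices in Section B.2 are a version of the times introduced by Pliss (1972). We prove everything we use.

### B.1 Proof of Theorem 1

We bound the nominal gains, describe the trajectories, and then bound the Jacobian products. In this section, $c$ denotes absolute constants.

A *run* is a set of consecutive positions in $\{1,\dots,i\}$ on line $i$. Its *gain* is the product of its multipliers $g_{i,r}$.

**Lemma 1.** *We have $\eta_i\ge2^{-i/2}$, $\;z_i\le z_{i+1}\le16z_i$ and $2\le\lambda_i\le32$. Every run on line $i$ has gain at most $z_i$. A run whose largest controller is $e$ has at most $e+1$ positions and gain at most $16z_e$.*

*Proof.* The value $w(80\cdot2^\nu)$ is at most the number of indices in Eq. (2) with $K_j<160\cdot2^\nu$. Hence
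$$\sum_{\nu\ge0}2^{-\nu}\log_2\frac1{\eta_{16\cdot2^\nu}}\le\sum_\nu 2^{-\nu}\,8(\nu-7)_++\sum_j\frac{320}{K_j}\le\frac18+\frac{320}{2^{11}}<\frac12. \tag{B.1}$$
The sequence $\eta_i$ is nonincreasing. The smallest $\nu$ with $16\cdot2^\nu\ge i$ has $2^\nu\le i$, so Eq. (B.1) gives $\eta_i\ge2^{-i/2}$. Therefore $2^{3i/2}\le z_i\le16^i$. Since $w$ is $2^{-10}$-Lipschitz, $\eta_i/4\le\eta_{i+1}\le\eta_i$, which gives $z_i\le z_{i+1}\le16z_i$.

The first $k$ positions of a line include at most $k/2^\nu$ of rank $\nu$. The same holds for the last $k$, because positions of rank $\nu$ are at least $2^\nu$ apart and at least $2^\nu$ from the end. By Eq. (B.1), the factors $\eta^2_{e(i,r)}$ over either set multiply to at least $2^{-k}$.

Taking $k=i$ gives $z_i\le\lambda_i^i\le2^iz_i$, so $2\le\lambda_i\le32$. Every initial run and every final run thus has gain at least 1. Consequently every run has gain at most $z_i$.

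Now let $e$ be the largest controller in a run. If $e=i-1$, the run has at most $e+1$ positions and gain at most $z_{e+1}\le16z_e$. Otherwise $e=16\cdot2^\nu$, where $\nu$ is the largest rank in the run. Any $2^{\nu+2}$ consecutive positions contain, in their first half, a position of rank above $\nu$. So the run has fewer than $e/4$ positions, and its gain is at most $32^{e/4}\le z_e$. ∎

In the next two lemmas, $\theta_1=1$ and we omit $\Pi$. Define the *level* of $u\in[-2,2]$ as the number of $i\le I$ with $|u|<2d_i$.

**Lemma 2.** *Let $u$ have level $e$. At all times $t\le T$:*

1. *For $i>e$, $\chi_i=0$. For $i\ne e$, the gradient of $\chi_i$ is zero.*
2. *For all $i$, $\mu_i(t)=b\,a_i(t)$, and $\mu_i(t)$ has zero derivative in $m_{i-1},m_i,m_{i+1}$.*
3. *For all $i,r$, $\|y_{i,r}\|\le c/i^2$.*

*Proof.* (1) The first two coordinates of every register on line $i$ are a nonnegative multiple of $(u,d_i)$. If $|u|\ge2d_i$, then $|p_i|\ge2q_i$, so $\chi_i$ and its gradient vanish.

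Suppose instead that $|u|<2d_i$ or $i=1$. We claim that $(p_i,q_i)$ is always either $(0,0)$ or $(u/d_i,1)$, and that
$$(p_i,q_i,m_i)(t)=\big(u/d_i,\;1,\;\mu_i(t-i)\big)\quad\text{for }t\ge t_i. \tag{B.2}$$
This is immediate for line 1, which has no gates. For $i>1$, each $i'<i$ has $|u|<d_{i'}$. By induction, $\chi_{i'}$ is always 0 or 1, has zero gradient, and equals 1 from time $t_{i'}$ on. A signal on line $i$ is therefore either erased or multiplied by exactly $z_i$. It is not erased if it enters at time $t_{i-1}=t_i-i$ or later. This proves the claim and part 1.

(2) If $b=0$, all third coordinates remain zero, and $\psi(0)=\psi'(0)=0$.

Let $b=1$. Third coordinates are nonnegative, so it suffices to show that whenever $a_i(t)>0$, one of $b_t,m_{i-1},m_i,m_{i+1}$ equals 1. For $t\le t_*$ we have $b_t=1$.

For $t>t_I$, part 1 and Eq. (B.2) show that $a_i(t)$ is obtained by substituting $(p_i,q_i)=(u/d_i,1)$. At these times $a_i=1$ for $u\in[d_i/4,d_i]$, and $a_1=1$ for all $u\ge d_1/4$.

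Suppose that $t>t_*$ and $a_i(t)>0$. Then some line $i'$ with $|i'-i|\le1$ has $a_{i'}(t')=1$ for all $t_I<t'<t$:

- If $1<i<I$, then $u\in(d_i/8,2d_i)$. If $i=1$, then $u>d_1/8$. The intervals just listed cover these ranges.
- If $i=I$ and $u\ge d_I$, then $u<2d_I$, and we take $i'=I-1$.
- If $i=I$ and $u<d_I$, then $Tu/d_I+T-t>0$. Hence $|u|<d_I$ and $Tu/d_I+T-t'>1$, and we take $i'=I$.

Eq. (B.2) applies to line $i'$, and $t-1-i'>t_I$. By induction on $t$, $m_{i'}(t-1)=\mu_{i'}(t-1-i')=1$.

(3) This is clear for $r=0$ or $i=1$. Otherwise let $e'<i$ be the largest controller among positions $1,\dots,r$. The register is zero unless $|u|<2d_{e'}$. In that case $\|y_{i,0}\|\le3d_{e'}/i^2$, and Lemma 1 gives
$$\|y_{i,r}\|\le48z_{e'}d_{e'}/i^2=48e'^2\eta_{e'}/i^2\le c/i^2.\qquad∎$$

**Lemma 3.** *Let $s\le T$. If $u$ has level 0, then $\|J_t\|\le32$ and $\Phi_{s,s-k}=0$ for $k\ge2$. If $u$ has level $e\ge1$, then $\Phi_{s,s-k}=0$ for $k>2e+3$. Moreover,*
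$$\int_{\{u\text{ of level }e\}}\sum_{k\ge0}\|\Phi_{s,s-k}\|\,du\le c\,e^6\eta_e.$$

*Proof.* Write $J_t=S_t+N_t+N_t'$. The matrix $S_t$ shifts each line by one position, using the current multipliers. The matrix $N_t$ collects the derivatives through the gates $\chi_{e(i,r)}$, and $N_t'$ those through the $\mu_i(t)$.

At level 0, $N_t=N'_t=0$ and only the last position of each line transmits anything. This proves the first claim. Now let $e\ge1$.

*Products of shifts.* A product $P$ of $k$ consecutive matrices $S_t$ is a weighted shift. Each weight is at most the gain of a run, and is zero if the run has a controller above $e$. By Lemma 1, $\|P\|\le16z_e$, and $P=0$ for $k>e+1$.

*At most one other factor.* By Lemma 2, $N_t$ and $N_t'$ read only the first two coordinates of lines $i\le e$. The matrix $N_t$ writes only to lines $i>e$, and $N_t'$ writes only to third coordinates. Shifts preserve both the line and the coordinate, so any product containing two of these matrices is zero. Hence $\Phi_{s,s-k}$ is a product of shifts plus at most $k$ terms $P(N_t+N_t')P'$. It vanishes for $k>2(e+1)+1$.

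*The term $PN_t$.* Only $\chi_e$ contributes, and its gradient with respect to $y_{e,e}$ has norm at most $c/\eta_e$. Expand the gated register back to the entrance of its line. The block of $PN_t$ that writes to register $(i,r)$ then has norm at most
$$(\text{gain of positions }1,\dots,r)\cdot\frac{3d_e}{i^2}\cdot\frac c{\eta_e}.$$
The block is zero unless the largest controller among these positions is $e$. By Lemma 1, its norm is at most $ce^2/i^2$. Summing squares over $r\le i$ and over $i$ gives $\|PN_t\|\le ce^2$.

*The term $PN_t'$.* This matrix is block diagonal over the lines. On line $i$, the matrix $N_t'$ has norm at most
$$i^{-2}d_i\|\nabla a_i\|/\eta_i=\|\nabla a_i\|/z_i,$$
where the gradient is in $(p_i,q_i)$. On that line $P$ has norm at most $z_i$. The gradients $\nabla a_i$ are bounded by $c$, with one exception: $\|\nabla a_I\|$ can reach $cT$ on the interval $U_t=\{u:0<Tu/d_I+T-t<1\}$. This interval has length $d_I/T$ and lies in level $I$. Thus $\|PN_t'\|\le c+cT\,\mathbf 1\{u\in U_t\}$.

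The set of level $e$ has measure at most $4d_e$. For each $k\le2e+3$, the integral of $\|\Phi_{s,s-k}\|$ over it is therefore at most $c\,e^3z_ed_e=c\,e^5\eta_e$. Summing over $k$ finishes the proof. ∎

*Proof of Theorem 1.* The number of units is $3\sum_{i\le I}(i+1)=O(\log^2T)$, and $t_*=O(\log^2T)$.

On the first leg of the path, $u\le-1$. The first two coordinates on line $i$ are still nonnegative multiples of $(u,d_i)$. All $\chi_i$ and $a_i$ therefore vanish together with their gradients. So Lemma 2(3) and the level-0 bounds of Lemma 3 hold on this leg too. On both legs $\|h_t\|\le c$, and we take $\rho_0$ larger than this bound.

*Smoothness.* Each multiplier $g_{i,r}\chi_e=\lambda_i\eta_e^2\chi_e$ is bounded by $c$, as are its gradient and Hessian in $h$. The updates of the registers with $r\ge1$ multiply distinct registers by these scalars. By the product rule, they jointly have bounded first and second derivatives on the ball of radius $2\rho_0$, independently of the dimension.

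The update of $y_{i,0}$ has first and second derivatives in $h$ bounded by $c\,i^{-2}d_i/\eta_{i+1}^2$ for $i<I$, and by $c\,I^{-2}d_IT^2/\eta_I^2$ for $i=I$. Both are at most $c/i^2$, because $\eta_i^2\ge2^{-i}$ and $2^I\ge T^2$. The parameter $\theta_2$ enters additively, with coefficients $i^{-2}$. These bounds are summable over $i$.

Finally, $\Pi$ maps into the ball of radius $2\rho_0$ and has bounded first and second derivatives, and $\tilde H$ is bounded on that ball. So (A-1) holds on the whole space with absolute constants.

*Memory.* Claim 1 holds because $\theta_1=0$. For claim 2, take the third coordinate of $y_{1,0}$. It is zero on the first leg, and for $s\le2$. On the second leg it equals $b\,\psi(32u-1)/4$ for $3\le s\le T$, by Lemma 2. This is monotone in $\theta_2$, and it equals $b/4$ at the endpoint, where $u\ge1$. There line 1 sustains the bit by itself at all later times.

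*Bias.* Levels $e\ge1$ contribute only to lags $k\le2e+3\le5e$. For $j$ in Eq. (2) we have $K_j\ge2$, so Lemma 3 gives
$$\int_{-2}^2\sum_{k\ge K_j}\|\Phi_{s,s-k}\|\,du\le c\sum_{e:\,5e\ge K_j}e^{-2}\,2^{-w(5e)}\le c\,2^{-j}.$$
For the other $j\ge1$ the left side is zero, since $K_j>7\log_2T\ge2I+3$. For $j=0$ it is at most $c$. The first leg contributes only to $j=0$, and by a bounded amount.

For fixed $\theta_2$, this integral dominates the expectation over $\xi$. For fixed $\xi$, it dominates the integral over the second leg. This proves both parts of claim 3. ∎

### B.2 Proof of Theorem 2

We first turn the budget, which is an average over the path, into a contraction that holds on the whole path at once. We then carry the agreement of the two trajectories from $v=0$ to $v=1$.

For an input sequence, define
$$R_t=1+\sum_{j\ge1}2^{j/2}\sum_{k\ge K_j}\int_0^1\|\Phi_{t,t-k}(v)\|\,dv.$$
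By (A-2), $\mathbb ER_s\le4C$. In case (a), $R_t\le4C$ always.

The chain rule gives $\|\partial_vh_t\|\le M\ell\sum_k\|\Phi_{t,t-k}\|$ for almost every $v$. Splitting the sum at $K_j$ yields
$$\|h_t(v)-h_t(v')\|\le M\ell\Big(|v-v'|\sum_{k<K_j}\sup_{[0,1]}\|\Phi_{t,t-k}\|+R_t2^{-j/2}\Big). \tag{B.3}$$

Given $R\ge1$, call a finite set $\mathcal J$ of powers of two *admissible* if
$$K_j\le j^2\ \text{ and }\ 4j^2LM\ell R\le2^{j/8}\ \text{ for all }j\in\mathcal J,\qquad\sum_{j\in\mathcal J}\frac j{K_j}\ge32\log_2\Lambda.$$
Every element of such a set is at least 128. Write $j_*=\max\mathcal J$ and $n_*=K_{j_*}$.

**Lemma 4.** *Let $\mathcal J$ be admissible for $R$. If $t>3j_*^2$ and $R_{t'}\le R$ for $t-3j_*^2\le t'\le t$, then*
$$\sup_{v\in[0,1]}\|\Phi_{t,t-n_*}(v)\|\le1/4.$$

*Proof.* Say that a time interval $\mathcal T$ has *envelope* $(A,\alpha)$, with $A\ge1$ and $\alpha\ge0$, if $\|\Phi_{a+k,a}(v)\|\le A2^{\alpha k}$ for all $v$ and all $a,a+k\in\mathcal T$. The interval $[t-3j_*^2,t]$ has envelope $(1,\log_2\Lambda)$. We improve the envelope once for each $j\in\mathcal J$, in increasing order.

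Suppose that $\mathcal T$ has envelope $(A,\alpha)$ with $A\le2^{j/32}$. Let $n=K_j$, and let $\mathcal T'$ be $\mathcal T$ without its first $n$ points. Put
$$\zeta=\frac{2^{-j/4}}{nA2^{\alpha n}}\le1.$$
For $t'\in\mathcal T'$ and $|v-v'|\le\zeta$, Eq. (B.3) gives $\|h_{t'}(v)-h_{t'}(v')\|\le2M\ell R2^{-j/4}$. Hence
$$\|J_{t'+1}(v)-J_{t'+1}(v')\|\le3LM\ell R\,2^{-j/4}.$$
Let $a,a+n\in\mathcal T'$. We expand the difference of the two products as a telescoping sum and apply the envelope on both sides of each term:
$$\|\Phi_{a+n,a}(v)-\Phi_{a+n,a}(v')\|\le3nLM\ell RA^2\,2^{\alpha n-j/4}.$$
The integral of $\|\Phi_{a+n,a}\|$ over $[0,1]$ is at most $R2^{-j/2}$. Its average over an interval of length $\zeta$ containing $v$ is therefore at most $nRA2^{\alpha n-j/4}$. Adding the two bounds and using admissibility,
$$\|\Phi_{a+n,a}(v)\|\le4nLM\ell RA^2\,2^{\alpha n-j/4}\le2^{\alpha n-j/16}. \tag{B.4}$$

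Split any product in $\mathcal T'$ into blocks of length $n$ and a remainder. Applying Eq. (B.4) to the blocks and the old envelope to the remainder shows that $\mathcal T'$ has envelope
$$\Big(A2^{j/32},\ \max\Big\{0,\ \alpha-\frac j{32K_j}\Big\}\Big).$$
Distinct powers of two below $j$ sum to less than $j$, so the condition $A\le2^{j/32}$ holds at every stage.

When we reach $j_*$, admissibility gives $\alpha\le j_*/(32n_*)$. The right side of Eq. (B.4) is then at most $2^{-j_*/32}\le1/4$. In total we remove at most $\sum_{\mathcal J}j^2\le\frac43j_*^2$ points, so the final interval contains $t-n_*$ and $t$. ∎

**Lemma 5.** *In case (a), there is an admissible set for $R=4C$. In case (b), there are an $R$ and an admissible set with*
$$R\ge512\,C\,j_*^4\log_2(2\Lambda)/\epsilon. \tag{B.5}$$

*Proof.* By monotonicity, $\sum_{j\le i<2j}1/K_i\le j/K_j$. The powers of two with $K_j>j^2$ contribute at most 2 to the sum of $j/K_j$. In case (a), the sum over the remaining powers of two diverges, so we can start at a large one and take enough terms.

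In case (b), let $j_0$ be a power of two and $R=2^{j_0/12}$. Let $\mathcal J$ consist of the powers of two in $[j_0,2^{j_0/64}]$ with $K_j\le j^2$. For large $j_0$, Eq. (B.5) and the first two admissibility conditions hold. If the third failed for all large $j_0$, we would have
$$\sum_{j_0\le i\le2^{j_0/64}}1/K_i\le32\log_2\Lambda+2$$
for all such $j_0$. Iterating $j_0\mapsto2^{j_0/64}$ would give $\sum_{i=1}^n1/K_i=O(\log^*n)$, contrary to (b). ∎

*Proof of Theorem 2.* Take $R$ and $\mathcal J$ from Lemma 5, and write $n=n_*$. Set
$$\rho=\frac1{4nL\Lambda^{2n}},\qquad D=2(1+n\log_2\Lambda).$$
Choose $j'$ with $M\ell R2^{-j'/2}\le\rho/16$, and then an integer $N$ with $M\ell K_{j'}\Lambda^{K_{j'}}/N\le\rho/16$. By Eq. (B.3),
$$R_t\le R,\ \ |v-v'|\le1/N\quad\Longrightarrow\quad\|h_t(v)-h_t(v')\|\le\rho/8. \tag{B.6}$$
Choose an even $Q\ge4(N+1)$ with $2^{-Q/4}\le\epsilon$, and let $W=Qn+3j_*^2$.

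*Few blocks are bad.* For $s>W$, put $s_i=s-(Q-i)n$ for $0\le i\le Q$. Block $i\ge1$ runs from $s_{i-1}$ to $s_i$. Call it *good* for a sequence if $R_t\le R$ on $[s_i-3j_*^2,s_i]$, and *bad* otherwise.

In case (a) no block is bad. In case (b), since $s$ is uniform, Markov's inequality and a union bound show that the event "$s>W$ and block $i$ is bad" has probability at most $16Cj_*^2/R$. A second use of Markov's inequality shows that a sequence has more than $Q/(8D)$ bad blocks with probability at most
$$128\,DCj_*^2/R\le\epsilon/2,$$
by Eq. (B.5). From now on, assume that each of the two sequences has at most $Q/(8D)$ bad blocks.

*Most indices are calm.* Give a good block weight $-1$ and a bad block weight $n\log_2\Lambda$. Call $i<Q$ *calm* if, for every $i'\in(i,Q]$, blocks $i+1,\dots,i'$ have total weight at most $-(i'-i)/2$. If $i$ is calm, then block $i+1$ is good, and so $R_{s_i}\le R$.

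If $i$ is not calm, some such stretch has length less than $D$ times its number of bad blocks. Take the first index that is not calm, cover $i,\dots,i'-1$ by its stretch, and continue from $i'$. The stretches contain disjoint sets of blocks, so at most $Q/8$ indices are not calm. Hence at least $Q/4\ge N+1$ indices below $Q/2$ are calm for both sequences. Choose $i_0<\dots<i_N$ among them.

*Contraction from a calm index.* Assume the hypotheses of the theorem, and let $\Delta_i(v)=\|h_{s_i}(v)-h'_{s_i}(v)\|$. On each block, both trajectories undergo the same $n$-step map. This map is $\Lambda^n$-Lipschitz, and its derivative is $nL\Lambda^{2n}$-Lipschitz.

By Lemma 4, a block that is good for $x$ multiplies any distance of at most $\rho$ by at most $\frac14+nL\Lambda^{2n}\rho=\frac12$. So for calm $i$, induction on $i'$ gives
$$\Delta_i(v)\le\rho\quad\Longrightarrow\quad\Delta_{i'}(v)\le\rho\,2^{-(i'-i)/2}\ \text{ for all }i'\ge i. \tag{B.7}$$

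*Moving along the path.* By hypothesis, $\Delta_{i_0}(0)\le\rho$. Suppose that $\Delta_{i_k}(k/N)\le\rho$. Eq. (B.7) gives $\Delta_{i_{k+1}}(k/N)\le\rho/\sqrt2$. Applying Eq. (B.6) to both sequences,
$$\Delta_{i_{k+1}}\big((k+1)/N\big)\le\rho/\sqrt2+\rho/4\le\rho.$$
Thus $\Delta_{i_N}(1)\le\rho$. Since $i_N<Q/2$, Eq. (B.7) gives $\|h_s(1)-h_s'(1)\|=\Delta_Q(1)\le2^{-Q/4}\le\epsilon$. ∎

### B.3 Proof of Theorem 3

*Part 1.* Choose $j_0$ with $\sum_{j>j_0}1/K_j\le2^{-11}$. For every $T\ge4$, Theorem 1 applies to the schedule $K_{j_0+1},K_{j_0+2},\dots$. It gives (A-2) for the original schedule with constant $2^{j_0}C$; for $j\le j_0$ we use the bound at $K_0=0$.

Take the two sequences with the same $\xi$ and with $b=0$ and $b=1$. For large $T$ we have $t_*\le T/4$, so the path learns a dependency of length $T$.

*Part 2.* Suppose that a path learns a dependency of length $T$, and apply Theorem 2 with $\epsilon=1/8$. Whenever $s>T/4+W$, the hypotheses of that theorem hold and its conclusion fails. This event has probability at least $3/4-W/T$. Hence $3/4-W/T\le1/8$, and $T\le2W$.

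*Part 3.* Let $\Gamma\ge1$ and $K_j=\lceil\Gamma j\rceil$.

For the lower bound, the sum in Eq. (2) is at most $(1+\ln(7\log_2T))/\Gamma$. For large $\Gamma$, Theorem 1 therefore applies to some $T$ with $\log\log T=\Omega(\Gamma)$. Given $k$, let $j=\lfloor k/\Gamma\rfloor$. Then $K_j\le k$, so $\mathbb E\phi_k\le C2^{-j}\le2C\beta^k$ at every point of the path. This is Eq. (1) with an absolute constant.

For the upper bound, Eq. (1) implies (A-2) with constant $2C\Gamma$. Let $\mathcal J$ consist of $\lceil64\Gamma\log_2\Lambda\rceil$ consecutive powers of two, starting with the first one above $c_1\Gamma$. Define $R$ by equality in Eq. (B.5), with $2C\Gamma$ in place of $C$ and $\epsilon=1/8$.

Each ratio $j/K_j$ is at least $1/(2\Gamma)$, and $\log R=O(\Gamma+\log c_1)$. So $\mathcal J$ is admissible once $c_1$ is large in terms of the fixed constants. In the proof of Theorem 2 we then have $n=2^{O(\Gamma)}$ and $\log(1/\rho)=O(n)$. We can take $j'=O(n)$ and $\log N=O(\Gamma n)$. It follows that $\log\log W=O(\Gamma)$, and part 2 gives $T^*\le2W$. ∎
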